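\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title{On the Splitting Posterior of Overparametrized Neural Networks}
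\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ReLU network with surplus neurons can divide each true neuron among several copies. The main theorem of \citet{R} gives the posterior moments of these copies and their behavior for large samples and large widths. We derive its moment formulas, its non-degeneracy claim and its rates in about a page from one fact: the length and the direction of an isotropic Gaussian vector are independent. The theorem cannot be proved word for word, because two of its assertions are false as printed. First, its constant $\alpha=(p+1)/2$ belongs to the conical neighborhoods that its proof implicitly uses, while the Euclidean tubes in its definition give $\alpha=1/2$. Our argument covers both. Second, under a fixed prior the posterior never concentrates on the splitting manifolds. We prove that it does when the penalty grows at a suitable rate and an identifiability condition holds.
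\end{abstract}

\section{Introduction}

A neuron of a ReLU network can be replaced by several scaled copies without changing the function or the weight norm. Neither the likelihood nor a Gaussian prior distinguishes between such splits, and so they are a source of uncertainty that data cannot remove. Theorem~1 of \citet{R} describes this uncertainty for one hidden layer. It asserts (i) formulas for the first two moments of a copy, (ii) that the posterior concentrates on the manifolds of splits while staying non-degenerate along them, and (iii) that the mean and covariance of a copy have orders $M^{-1/2}$ and $M^{-1}$ at width $M$.

\paragraph{Why No Density Is Needed}
The published derivation classifies the representations of the true function, obtains a Dirichlet density through two changes of variables, evaluates a Beta integral, and expands a ratio of Gamma functions. We observe that a splitting manifold is specified by the \emph{direction} of each neuron and the \emph{total length} of each group of copies. Under the prior, the way a group shares its length is independent of both. Conditioning therefore leaves the shares unchanged, and the same independence makes each of their moments a quotient of two Gaussian moments.

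\paragraph{Our Contributions} We
\begin{itemize}
\item prove (i), (iii) and the non-degeneracy in (ii), with the published constants, for the law computed by \citet{R}; the entire proof is Appendices~\ref{app:cone} and~\ref{app:moments};
\item prove the same statements, with $\alpha=1/2$, for the law that paper formally defines, and show that the published value of $\alpha$ is wrong for this law;
\item disprove the concentration claim in (ii) for every fixed prior, and prove it under added hypotheses.
\end{itemize}

\section{Related Work and Background}

The closest works are \citet{R} and \citet{K}. Corollary~1 of the latter states the Dirichlet law with parameter $(p+1)/2$ for Euclidean tubes. The former restates it as Lemma~4 and deduces its Theorem~1 (Appendices A.5, A.6, A.8 and A.9 there). We know of no other derivation of that theorem. Its concentration claim is not argued in that derivation, which treats only the non-degeneracy in part (ii).

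Our tools are classical. Normalized Gamma variables are Dirichlet and independent of their sum \citep{lukacs,devroye}, and the Gaussian fact we use gives the chi-squared case of this. That a conditional law on a null set depends on the approximating neighborhoods is the Borel--Kolmogorov paradox. Our two laws are instances of the Hausdorff and ``fan'' constructions compared by \citet{bungert}. Our contribution is to apply these ideas to neuron splitting.

For concentration, we follow the consistency arguments of \citet{wald} and \citet{schwartz}. The selection of minimum-norm weights by a Gibbs law in an iterated limit is discussed by \citet{portilheiro}. To identify these weights, we use the standard decomposition of a ReLU network into absolute values and a linear part \citep[e.g.,][]{ongie,tsikouras}; see \citet{theiss} for related minimum-norm results. Symmetries of shallow networks beyond permutation and rescaling are classified by \citet{petzka} and \citet{rama}. The network in Proposition~\ref{prop:false}(c) is a bias-free variant of an example in the latter.

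\subsection{Background and Instructive Example}

The density of $\bg\sim\mathcal N(\bm 0,\tau^2\bI)$ depends only on $\|\bg\|$. Hence
\begin{equation}\label{eq:fact}
\|\bg\|\quad\text{and}\quad \bg/\|\bg\|\quad\text{are independent.}
\end{equation}
We also recall that a chi-squared variable $X$ with $2a$ degrees of freedom has $\E X^{s/2}=2^{s/2}\Gamma(a+s/2)/\Gamma(a)$ for $s>0$. The smallest case of our results shows why the neighborhoods matter.

\begin{example}
Split the scalar function $\max(x,0)$ between two neurons. Their (input, output) weights are $(1,1)\cos\vartheta$ and $(1,1)\sin\vartheta$ with $\vartheta\in[0,\pi/2]$, a quarter circle in $\R^4$. A thin tube of constant radius makes $\vartheta$ uniform, so that $\E\cos\vartheta=2/\pi$. If each neuron may instead deviate by a small \emph{angle}, the room it has is proportional to its length. The density of $\vartheta$ becomes $2\cos\vartheta\sin\vartheta$, and $\E\cos\vartheta=2/3$. The published theorem is stated for the first construction and gives the second value.
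\end{example}

\section{The Splitting Distribution}

\paragraph{Model Definition}
Let $\phi=\max(\cdot,0)$ and $f_\bw(\bx)=\sum_{m=1}^M w_{2,m}\phi(\bw_{1,m}^\top\bx)$ for $\bx\in\R^p$. Neuron $m$ has the block $\bom_m=(\bw_{1,m}^\top,w_{2,m})^\top\in\R^{p+1}$. The blocks form $\bw\in\R^d$ with $d=M(p+1)$, and $\bW_1,\bw_2$ denote the two layers. Norms and distances are Euclidean. The posterior is
\[
\PP_n(d\bw)\propto L_n(\bw)\,e^{-\lambda\|\bw\|^2}d\bw,\qquad
L_n(\bw)=\exp\Big(-\sum_{i=1}^n\ell(y_i,f_\bw(\bx_i))\Big),
\]
with $\lambda>0$ and $\ell\ge0$. The true network $f^\ast=f_{\bw^\ast}$ has $M^\ast<M$ nonzero blocks $\bom_j^\ast=\rho_j\be_j$, where $\rho_j=\|\bom_j^\ast\|$. We put $\rho=\|\bw^\ast\|$.

A surjection $\varsigma:[M]\to[M^\ast]$ defines groups $G_j=\varsigma^{-1}(j)$ of sizes $k_j$, and a subscript $G_j$ stacks the entries of a group. The splitting manifold is
\begin{equation}\label{eq:manifold}
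\M_\varsigma=\big\{\bw:\ \bom_m=r_m\bom^\ast_{\varsigma(m)},\ \ r_m\ge0,\ \ \|r_{G_j}\|=1\ \text{ for all }m,j\big\},
\end{equation}
with splitting coefficients $c_m=r_m^2$. On the compact set $\M=\bigcup_\varsigma\M_\varsigma$, we have $f_\bw=f^\ast$ and $\|\bw\|=\rho$.

\paragraph{Scope}
We take $\ell$ to be continuous in its second argument, a regularity condition that \citet{R} leaves implicit when passing from neighborhoods to the manifold. As in that paper, the vectors $\bw^\ast_{1,j}$ are pairwise non-collinear, and the true neurons are balanced, $\|\bw^\ast_{1,j}\|=|w^\ast_{2,j}|$. These last two properties matter only for concentration.

\subsection{Induced Posterior}

Fix $\varsigma$, and write $\bu_m=\bom_m/\|\bom_m\|$ and $S_j=\|\bom_{G_j}\|$. We approximate the null set $\M_\varsigma$ by cones or by tubes:
\begin{align*}
\mathcal C_\varepsilon&=\big\{\bw:\ \|\bu_m-\be_{\varsigma(m)}\|\le\varepsilon\ \text{ and }\ |S_j-\rho_j|\le\varepsilon\ \text{ for all }m,j\big\},\\
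\mathcal T_\varepsilon&=\big\{\bw:\ \dist(\bw,\M_\varsigma)\le\varepsilon\big\}.
\end{align*}
\citet{R} defines the induced posterior through $\mathcal T_\varepsilon$. The calculation in Appendix~A.8 there, however, gives each neuron the polar weight $r_m^p$, which is the cross-section of a cone.

\begin{lemma}\label{lem:gauss}
For independent $\bg_1,\dots,\bg_M\sim\mathcal N(\bm 0,\bI_q)$, let $\mathbb Q_q$ be the law of the point of $\M_\varsigma$ with
\[
r_m=\|\bg_m\|\,/\,\|\bg_{G_{\varsigma(m)}}\|.
\]
For every data set and every $\lambda>0$, the following weak limits hold as $\varepsilon\downarrow0$:
\[
\textup{(a)}\ \ \PP_n(\,\cdot\mid\mathcal C_\varepsilon)\to\mathbb Q_{p+1},
\qquad\qquad
\textup{(b)}\ \ \PP_n(\,\cdot\mid\mathcal T_\varepsilon)\to\mathbb Q_{1}.
\]
\end{lemma}

Under $\mathbb Q_q$, the vectors $c_{G_j}$ are independent and symmetric Dirichlet with parameter $q/2$, although our proofs do not use this. Thus $\mathbb Q_{p+1}$ is exactly the law from which the published theorem is derived.

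\begin{theorem}\label{thm:main}
Let $\PP$ be the cone-induced posterior and $\alpha=(p+1)/2$, or let $\PP$ be the tube-induced posterior and $\alpha=1/2$. Let $m\in G_j$ and $k=k_j$.
\begin{enumerate}
\item[(i)] The moments of the weights are
\[
\E_\PP[\bom_m]=\mu_{k,\alpha}\,\bom_j^\ast,\qquad
\E_\PP[\bom_m\bom_m^\top]=\frac1k\,\bom_j^\ast\bom_j^{\ast\top},\qquad
\mu_{k,\alpha}=\frac{\Gamma(\alpha+\frac12)\Gamma(k\alpha)}{\Gamma(\alpha)\Gamma(k\alpha+\frac12)}.
\]
\item[(ii)] For every $n$,
\[
\Cov_\PP(c_{G_j})=\frac{\bI_k-k^{-1}\bm 1\bm 1^\top}{k(k\alpha+1)},
\]
so $\PP$ stays non-degenerate in every splitting direction as $n\to\infty$. If Assumption~\ref{ass} below holds and $M$ is fixed, then also $\PP_n(\dist(\bw,\M)\ge\varepsilon)\to0$ almost surely for each $\varepsilon>0$.
\item[(iii)] If $f^\ast$ is fixed, $M\to\infty$ and $k\asymp M/M^\ast$, then
\[
\E_\PP[\bom_m]=\Theta(M^{-1/2})\,\bom_j^\ast,\qquad
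\Cov_\PP(\bom_m)=\Theta(M^{-1})\,\bom_j^\ast\bom_j^{\ast\top}.
\]
\end{enumerate}
\end{theorem}

The printed theorem pairs the tubes with $\alpha=(p+1)/2$, and it asserts concentration for fixed $\lambda$ without Assumption~\ref{ass}. Section~\ref{sec:false} shows that both have to change.

\subsection{Concentration}

Only the last sentence of Theorem~\ref{thm:main}(ii) requires the following.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item The data are i.i.d.\ and the model is well specified. That is, up to a common constant factor, the functions $e^{-\ell(\cdot,z)}$, $z\in\R$, are densities of distinct distributions, and $y\mid\bx$ follows the one with $z=f^\ast(\bx)$. The support of $\bx$ contains a ball about $\bm 0$. On each bounded set, $\bw\mapsto\ell(y,f_\bw(\bx))$ has an integrable Lipschitz constant.
\item The convex hull of the vectors $w^\ast_{2,j}\bw^\ast_{1,j}$, $j\in[M^\ast]$, does not contain $\bm 0$.
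\item The penalty $\lambda=\lambda_n$ satisfies $\lambda_n/\log n\to\infty$ and $\lambda_n/n\to0$.
\end{enumerate}
\end{assumption}

The first condition covers regression with Gaussian inputs and Gaussian noise. The second holds, for instance, when the $\bw^\ast_{1,j}$ are linearly independent. It makes $\M$ the full set of minimum-norm representations of $f^\ast$.

\begin{lemma}\label{lem:minnorm}
Under Assumption~\ref{ass}.2, if $f_\bw=f^\ast$ on $\R^p$ and $\|\bw\|\le\rho$, then $\bw\in\M$.
\end{lemma}

\subsection{Printed vs.\ Corrected Statement}\label{sec:false}

\begin{proposition}\label{prop:false}\leavevmode
\begin{enumerate}
\item[(a)] For all $p\ge1$ and $k\ge2$, we have $\mu_{k,1/2}<\mu_{k,(p+1)/2}$.
\item[(b)] For every $n$, every data set and every $\varepsilon>0$,
\[
\PP_n\big(\dist(\bw,\M)\le\varepsilon\big)\le 5e^{16\lambda\rho^2}\,\varepsilon/\|\bW_1^\ast\|_F.
\]
\item[(c)] Concentration can fail under Assumptions~\ref{ass}.1 and~\ref{ass}.3 alone.
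\end{enumerate}
\end{proposition}

By (a), the printed mean is wrong for tubes in every group with at least two members. By (b), a thin neighborhood of $\M$ has small posterior mass uniformly in $n$, so concentration requires $\lambda_n\to\infty$. The reason is that rescaling the two layers against each other is invisible to the likelihood and changes a fixed prior only by a bounded factor. By (c), Assumption~\ref{ass}.2 cannot simply be omitted.

\section{Practical Consequences}

Lemma~\ref{lem:gauss} gives an exact sampler for either induced posterior. The second moment $\E[r_m^2]=1/k$ is common to both and cannot be used to test the value of $\alpha$. The first moment can: for $p=5$ and $k=2$, it is $160/231\approx0.693$ for cones and $2/\pi\approx0.637$ for tubes. Both laws are limits in $\varepsilon$ at fixed $n$. We do not claim that either describes unconditioned posterior samples, and we have not rerun the experiments of \citet{R}.

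\section{Discussion}

The moments, non-degeneracy and width asymptotics of the splitting posterior all come from \eqref{eq:fact} applied to the prior. Their proof needs no identifiability theory, density on the manifold, Beta integral or Gamma expansion. We fall short of the printed theorem in the two places where it is false, namely the value of $\alpha$ for tubes and concentration under a fixed prior.

\paragraph{Extensions and Future Work}
We do not claim that Assumption~\ref{ass} is the weakest possible. In particular, our results do not decide concentration when $\lambda_n\to\infty$ and $\lambda_n=O(\log n)$.

\appendix
\section{Derivations and Proofs}

Appendices~\ref{app:cone} and~\ref{app:moments} replace the published derivation and, for cones, use nothing that comes after them. The remaining subsections prove the corrections.

\subsection{Proof of Lemma~\ref{lem:gauss}(a)}\label{app:cone}

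For $m\in G_j$, put $r_m=\|\bom_m\|/S_j$, so that $\bom_m=r_mS_j\bu_m$. Uniformly on $\mathcal C_\varepsilon$, we then have
\begin{equation}\label{eq:near}
\bom_m=r_m\bom_j^\ast+O(\varepsilon).
\end{equation}
The likelihood $L_n$ is continuous and equals a positive constant on the compact set $\M_\varsigma$. Hence the density of the conditioned posterior with respect to the conditioned prior tends to $1$ uniformly, and it suffices to condition the prior.

Under the prior, \eqref{eq:fact} applied to each neuron shows that $\bu=(\bu_m)$ is independent of the lengths $(\|\bom_m\|)$, and so of $(r,S)$. Applied to each group, it shows that $S$ is independent of $r$, because $r_{G_j}$ is a function of $\bom_{G_j}/S_j$. Thus $r$ is independent of $(S,\bu)$. Since $\mathcal C_\varepsilon$ is an event of positive probability that involves only $(S,\bu)$, conditioning on it leaves $r$ with its prior law. This is the law defining $\mathbb Q_{p+1}$, as the prior scale cancels in $r_m$. Now \eqref{eq:near} gives the claim. \qed

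\subsection{Derivation of Theorem~\ref{thm:main}: The Induced Posterior}\label{app:moments}

\paragraph{Weight Moments}
By Lemma~\ref{lem:gauss}, $\PP=\mathbb Q_q$ with $q=2\alpha$. Put $R=\|\bg_m\|$ and $S=\|\bg_{G_j}\|$. Their squares are chi-squared with $q$ and $kq$ degrees of freedom. We have $R=r_mS$, with independent factors by \eqref{eq:fact}. Therefore
\begin{equation}\label{eq:ratio}
\E\,r_m^s=\frac{\E R^s}{\E S^s}
=\frac{\Gamma(\alpha+s/2)\,\Gamma(k\alpha)}{\Gamma(\alpha)\,\Gamma(k\alpha+s/2)}\qquad(s>0).
\end{equation}
As $\bom_m=r_m\bom_j^\ast$, the cases $s=1$ and $s=2$ are part (i).

\paragraph{Non-Degeneracy}
The cases $s=2$ and $s=4$ give $\Var(c_m)=(k-1)/(k^2(k\alpha+1))$. The coefficients of a group are exchangeable and sum to one, so two distinct ones have covariance $-\Var(c_m)/(k-1)$. This is the matrix in (ii). It does not depend on $n$ and is positive definite on the tangent space $\bm 1^\perp$ of the simplex. That space is nontrivial for some group because $M>M^\ast$.

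\paragraph{Asymptotics}
The variable $S^2/k$ is an average of $k$ independent copies of $R^2$, so it tends to $\E R^2=q$ in $L^1$ as $k\to\infty$. Since $|\sqrt a-\sqrt q|\le|a-q|/\sqrt q$, we get $\E S/\sqrt k\to\sqrt q$. By \eqref{eq:ratio},
\[
\sqrt k\,\E\,r_m\to\theta:=\frac{\E R}{\sqrt{\E R^2}},\qquad
k\Var(r_m)=1-k(\E\,r_m)^2\to1-\theta^2.
\]
Here $0<\theta<1$, because $R$ is positive and not constant. With $k\asymp M$, this is part (iii). \qed

\subsection{Proof of Lemma~\ref{lem:gauss}(b)}

As in Appendix~\ref{app:cone}, it suffices to condition the prior. Write $\bom_m=t_m\be_{\varsigma(m)}+\bz_m$ with $\bz_m\perp\be_{\varsigma(m)}$. The $t_m$ are i.i.d.\ centered Gaussian scalars, independent of $(\bz_m)$. Put $v_m=t_m/\|t_{G_{\varsigma(m)}}\|$.

Dropping the constraints $r_m\ge0$ in \eqref{eq:manifold} enlarges $\M_\varsigma$ to a product of spheres. The point of this product nearest to $\bw$ has the blocks $v_m\bom^\ast_{\varsigma(m)}$, and its distance $D$ from $\bw$ satisfies
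\[
D^2=\sum_m\|\bz_m\|^2+\sum_j\big(\|t_{G_j}\|-\rho_j\big)^2.
\]
By \eqref{eq:fact}, $v$ and $D$ are independent. Let $\varepsilon\le\min_j\rho_j/2$ and $\eta=2\varepsilon/\min_j\rho_j$. On $\mathcal T_\varepsilon$ we have $t_m\ge-\varepsilon$ and $\|t_{G_j}\|\ge\rho_j/2$, so
\[
\{D\le\varepsilon,\ \min_m v_m\ge0\}\ \subseteq\ \mathcal T_\varepsilon\ \subseteq\ \{D\le\varepsilon,\ \min_m v_m\ge-\eta\}.
\]
The ratio of the probabilities of the outer and inner sets is $\Pr(\min_m v_m\ge-\eta)/\Pr(\min_m v_m\ge0)$, which tends to $1$. We may therefore condition on the inner set. Given that set, $v$ has the prior law of $(|v_m|)$, by independence and sign symmetry. This is the law defining $\mathbb Q_1$. Since $\bw$ is within $\varepsilon$ of $(v_m\bom^\ast_{\varsigma(m)})$, the claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:minnorm}}\label{app:minnorm}

Since $2\phi(t)=|t|+t$, the even and odd parts of $f_\bw=f^\ast$ give
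\begin{equation}\label{eq:evenodd}
\sum_m w_{2,m}|\bw_{1,m}^\top\bx|=\sum_j w^\ast_{2,j}|\bw_{1,j}^{\ast\top}\bx|,\qquad
\sum_m w_{2,m}\bw_{1,m}=\sum_j w^\ast_{2,j}\bw^\ast_{1,j}.
\end{equation}
Finitely many functions $|\bu^\top\bx|$ with nonzero, pairwise non-collinear $\bu$ are linearly independent. Indeed, each hyperplane $\bu^\perp$ has a point on none of the others, and only its own function fails to be differentiable there.

Put $b_m=w_{2,m}\|\bw_{1,m}\|$ and $a_j=w^\ast_{2,j}\|\bw^\ast_{1,j}\|\ne0$. Let $H_j$ consist of those $m$ for which $\bw_{1,m}$ is a nonzero multiple of $\bw^\ast_{1,j}$. These sets are disjoint, and the first identity in \eqref{eq:evenodd} gives $\sum_{m\in H_j}b_m=a_j$. Hence
\[
\rho^2\ge\|\bw\|^2\ge2\sum_m|b_m|\ge2\sum_j|a_j|=\rho^2.
\]
Equality forces every neuron to be balanced, the neurons outside $\bigcup_jH_j$ to vanish, and $c_m:=b_m/a_j$ to be positive for $m\in H_j$. For such $m$, it follows that
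\[
w_{2,m}=\sqrt{c_m}\,w^\ast_{2,j},\qquad \bw_{1,m}=\pm\sqrt{c_m}\,\bw^\ast_{1,j},\qquad \sum_{m\in H_j}c_m=1.
\]
Let $\tau_j\ge0$ be the sum of the $c_m$ in $H_j$ that carry the minus sign. The second identity in \eqref{eq:evenodd} becomes $\sum_j\tau_jw^\ast_{2,j}\bw^\ast_{1,j}=\bm 0$, so all $\tau_j$ vanish by Assumption~\ref{ass}.2. Adding the zero neurons to $H_1$ yields the groups of a surjection $\varsigma$ with $\bw\in\M_\varsigma$. \qed

\subsection{Derivation of Theorem~\ref{thm:main}: Concentration}

Let $K_n(\bw)=n^{-1}\sum_i[\ell(y_i,f_\bw(\bx_i))-\ell(y_i,f^\ast(\bx_i))]$ and $K=\E K_n$. The function $K$ is continuous and is an averaged Kullback--Leibler divergence, so $K\ge0$. If $K(\bw)=0$, then $f_\bw=f^\ast$ on the support of $\bx$ by continuity, and on $\R^p$ by homogeneity. By the strong law, almost surely the $K_n$ have bounded Lipschitz constants on each ball and converge to $K$ on a countable dense set. They therefore converge uniformly on balls.

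Fix $\varepsilon>0$ and let $F_\delta=\{\dist(\bw,\M)\ge\varepsilon,\ \|\bw\|^2\le\rho^2+\delta\}$. By Lemma~\ref{lem:minnorm}, the nested compact sets $F_\delta\cap\{K\le\delta\}$, $\delta>0$, have empty intersection. So we can fix $\delta>0$ with $K>\delta$ on $F_\delta$. The posterior density is proportional to
\[
h_n(\bw)=\exp\big(-nK_n(\bw)-\lambda_n(\|\bw\|^2-\rho^2)\big).
\]
The following three estimates hold almost surely.
\begin{enumerate}
\item On the ball of radius $1/n$ about a fixed point of $\M$, we have $nK_n=O(1)$ and $\lambda_n(\|\bw\|^2-\rho^2)=O(\lambda_n/n)$. Thus $\liminf_n n^d\int h_n>0$.
\item On $F_\delta$, eventually $h_n\le e^{-n\delta/2+\lambda_n\rho^2}$. As $\lambda_n/n\to0$, this gives $\int_{F_\delta}h_n=o(n^{-d})$.
\item The likelihood ratio $e^{-nK_n(\bw)}$ has mean one. For $\lambda_n\ge1$, the integral $J_n=\int_{\|\bw\|^2>\rho^2+\delta}h_n$ therefore satisfies
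\[
\E J_n\le e^{-(\lambda_n-1)\delta}\int e^{\rho^2-\|\bw\|^2}d\bw.
\]
As $\lambda_n/\log n\to\infty$, the series $\sum_n n^d\,\E J_n$ converges, and so $J_n=o(n^{-d})$.
\end{enumerate}
The regions in the last two estimates cover $\{\dist(\bw,\M)\ge\varepsilon\}$. Dividing by $\int h_n$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:false}}

(a) Let $q=p+1$ and arrange the vectors $\bg_m$ of one group as the rows of a $k\times q$ matrix with column lengths $N_1,\dots,N_q$. For a fixed row $m$,
\[
r_m^2=\sum_{l=1}^q\pi_l\xi_l^2,\qquad \pi_l=\frac{N_l^2}{N_1^2+\dots+N_q^2},\qquad \xi_l=\frac{|g_{m,l}|}{N_l}.
\]
By \eqref{eq:fact}, $\xi$ is independent of $\pi$, and by \eqref{eq:ratio}, $\E\xi_l=\mu_{k,1/2}$. For $k,q\ge2$, the $\xi_l$ are almost surely distinct, so strict convexity of the square gives $r_m>\sum_l\pi_l\xi_l$. Taking expectations proves the claim.

\medskip\noindent
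(b) Put $\beta=\|\bW_1^\ast\|_F\le\rho$ and $A=\{\dist(\bw,\M)\le\varepsilon\}$. The bound is trivial for $\varepsilon>\beta$, so let $\varepsilon\le\beta$. For $s\in[1,2]$, the map $\Phi_s(\bW_1,\bw_2)=(s\bW_1,\bw_2/s)$ preserves $L_n$, has determinant $s^{M(p-1)}\ge1$, and sends $A$ into the ball of radius $4\rho$ about $\bm 0$. Hence
\[
\PP_n(\Phi_sA)\ge e^{-16\lambda\rho^2}\,\PP_n(A).
\]
On $\M$ we have $\|\bW_1\|_F=\beta$, so on $\Phi_sA$ this norm is within $2\varepsilon$ of $s\beta$. The sets $\Phi_sA$ with $s=1+5i\varepsilon/\beta$, $i=0,\dots,\lfloor\beta/(5\varepsilon)\rfloor$, are therefore disjoint. There are at least $\beta/(5\varepsilon)$ of them, and their probabilities sum to at most one. This gives the bound.

\medskip\noindent
(c) Take $p=2$, $M^\ast=3$, output weights equal to one, and unit input weights at mutual angles of $120^\circ$. The even-part argument of Appendix~\ref{app:minnorm} shows that this network has minimal width, minimal norm and linearly independent features, as \citet{R} requires. Its input weights sum to zero, so $f^\ast$ is even.

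With standard Gaussian inputs and noise, replacing every $\bx_i$ by $-\bx_i$ preserves the law of the data and reflects the posterior by $\bW_1\mapsto-\bW_1$. The compact set $\M$ is disjoint from its reflection, because no true input weight is a negative multiple of another. For small $\varepsilon$, the $\varepsilon$-neighborhoods of these two sets are disjoint and have the same expected posterior mass. Thus $\E\,\PP_n(\dist(\bw,\M)\le\varepsilon)\le1/2$ for all $n$ and all $\lambda_n$. \qed

\end{document}
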